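\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Exact Derandomization of Rate-Distortion-Perception Codes under Exponentially Many Perception Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many statistics of a source a lossy code with little or no randomness can reproduce exactly, that is, with zero $f$-divergence. We consider fixed-length codes, bounded distortion, and an arbitrary list of events (tests) chosen before the code. The source is a stationary, irreducible and aperiodic Markov chain on a finite alphabet, possibly memoryless, and the only randomness of the code is a shared uniform seed of rate $R_c$. For $\kappa>0$, we prove that every list of $2^{n\kappa}$ tests can be met at rate $R$ and distortion $D$ if and only if $R\ge R(D,0)$ and $R+R_c\ge\min\{\kappa,H_0\}$. Here $R(D,0)$ is the rate-distortion-perception function (RDPF) at perfect perception and $H_0$ is the growth rate of the support. Hence deterministic codes attain the RDPF while reproducing, on the exponential scale, as many probabilities as they have codewords. The proof rests on a one-shot theorem, valid for atomless sources and for uniform sources with uniform reconstruction. It turns a randomized code with $M$ messages into a quantizer with $O(M+K\log K)$ codewords and the same probabilities on $K$ tests, at any fixed distortion tolerance. In the uniform case this order is optimal, and constructing the quantizer is in general as hard as worst-case lattice approximation. We also show that zero divergence can force strictly larger asymptotic distortion than vanishing divergence.
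\end{abstract}

\section{Introduction}

In the rate distortion theory of Shannon \cite{shannon}, randomness is only a proof device. A random codebook that performs well on average has a realization that performs equally well, so an ordinary quantizer is always enough.

This changes once the reconstruction must also look like the source. Blau and Michaeli \cite{blau} expressed that requirement as a bound $P$ on a divergence between the two distributions, which leads to the rate-distortion-perception function (RDPF) $R(D,P)$. Serra, Stavrou and Kountouris \cite{serra} gave algorithms that compute it for discrete sources and $f$-divergences. A recent survey is \cite{overview}. A distributional constraint can hold on average over an ensemble of codes and fail for every member, so the need for randomness becomes a real question.

The known answers lie at two extremes. If the entire output block must have the law of the source, then $R(D,0)$ is achievable with common randomness and in general not without it \cite{saldi,wagner,private}. If only single letters are inspected, Theis and Wagner \cite{theis} achieved the RDPF with common randomness, and Chen {\it et al.} \cite{chen} removed all randomness for $P>0$. At $P=0$ their construction uses private randomness, and \cite{serra} sets this case aside as being out of reach of deterministic codes. Between the extremes, Hamdi, Wagner and G\"und\"uz \cite{algorithmic} showed that deterministic codes keep the expected score of every computable critic bounded, provided that it inspects a subexponential batch of outputs (see also \cite{coordination}). Such a guarantee is approximate. A discrepancy in the probability of an event, however small, is visible in a large enough batch.

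In this paper, we ask how much of the source law can be reproduced with \emph{no} discrepancy. Any $K$ events are given, and each must have the same probability under the source and under the reconstruction. Counting gives an obvious limit, since a quantizer with $M$ codewords cannot charge more than $M$ disjoint events. We show that, for Markov sources, this limit is reached at no cost in rate or distortion. Throughout, codes have fixed length and the distortion is bounded.

We first prove a one-shot derandomization theorem (Theorem~\ref{th:oneshot}), for atomless sources and for uniform sources with uniform reconstruction. At a fixed distortion tolerance, it replaces a randomized code of size $M$ by a quantizer of size $O(M+K\log K)$ with the same $K$ probabilities. For comparison, Carath\'eodory's theorem gives a mixture of quantizers with about $MK$ codewords in total, and that mixture is still random. We then pass to stationary, irreducible, aperiodic finite Markov sources (Theorem~\ref{th:block}). For them we obtain the full trade-off between rate, distortion, shared seed and number of tests, in the absence of private randomness (Theorem~\ref{th:region}). It gives, for instance, the least rate at which every window of $\delta n$ output letters has exactly the right law (Corollary~\ref{cor:windows}). For fair bits, we show that exactness is not the limit of approximate matching (Theorem~\ref{th:gap}). Finally, we prove that the factor $\log K$ is necessary, that some hypothesis on a discrete source is necessary, and that an efficient general construction would solve worst-case lattice problems (Theorem~\ref{th:limits}).

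Quantizers that preserve a few moments go back to \cite{delp}. Small distributions that satisfy linear constraints exactly are constructed in \cite{koller} with real weights, and in \cite{klp} with equal weights under symmetry assumptions. Here the tests have no structure, the weights must be assembled from whole source sequences, and the codewords must also cover the source. Our tools are the partial coloring method of Beck and Spencer \cite{beck,spencer}, repeated halving \cite{mww}, the integer Carath\'eodory argument of Eisenbrand and Shmonin \cite{es}, Walker's alias method \cite{walker} and Marton's transportation method \cite{marton}.

\paragraph*{\bf Notation} We write $[J]=\{1,\dots,J\}$, $a^+=\max\{a,0\}$, and $u(A)=\sum_{y\in A}u(y)$ for a weight vector $u$. The symbols $\log$ and $\ln$ stand for the binary and natural logarithms, and $h$ is the binary entropy. For convex $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$, we put $D_f(p\|q)=\sum_z q(z)f(p(z)/q(z))$, with the usual conventions at zero. The law of $Z$ is $p_Z$.

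\section{Preliminaries on Exact Perception}

In this section, we define codes and tests for a single source variable, and then specialize to blocks. Let $X$ take values in a measurable space $\cS$, and let $\cY$ be the reconstruction space. We scale the measurable distortion so that $d:\cS\times\cY\to[0,1]$.

\begin{definition}(Codes)\label{def:codes}
A quantizer of size $M$ is the composition of a measurable encoder $\cS\to[M]$ and a decoder $[M]\to\cY$. A randomized code of size $M$ outputs $\hat X=G(X)$, where $G=G_\omega$ is a quantizer of size $M$ that depends, in a jointly measurable way, on a random variable $\omega$ independent of $X$. An $(M,J)$-code is a randomized code of size $M$ whose seed $\omega$ is uniform on $[J]$. It is deterministic if $J=1$.
\end{definition}

Randomized codes include all schemes with $M$ messages and any amount of common or private randomness. Indeed, once all random inputs are fixed, at most $M$ outputs are possible.

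\begin{definition}(Tests)\label{def:tests}
A test is a measurable subset of $\cY$. Two random variables agree on the tests $A_1,\dots,A_K$ if they fall in each $A_k$ with the same probability. When $\cY=\cS$, a code is exact if $\hat X$ agrees with $X$.
\end{definition}

\begin{remark}(On Definition~\ref{def:tests})\label{rem:f}
Let $\phi_1,\dots,\phi_r$ be feature maps with finite ranges, and consider
\begin{align*}
\Phi_f=\frac1r\sum_{j=1}^r D_f\big(p_{\phi_j(X)}\,\|\,p_{\phi_j(\hat X)}\big).
\end{align*}
Two reconstructions that agree on the tests $\{\phi_j=z\}$ have the same $\Phi_f$ for every $f$. Exactness on these tests is equivalent to $\Phi_f=0$ for every $f$. The criterion of \cite{serra} is the case in which the $\phi_j$ are the $n$ coordinates of a block. The tests must be chosen before the code, since the codebook is itself a test.
\end{remark}

By a \emph{Markov source} we mean a stationary, irreducible and aperiodic Markov chain on a finite alphabet $\cX$. This includes every memoryless source of full support. We write $p_n$ for the law of $X^n$ and put
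\begin{align*}
H_0=\lim_{n\to\infty}\tfrac1n\log|\supp p_n|,
\end{align*}
where the limit exists by submultiplicativity. For blocks we take $\cS=\cY=\cX^n$ and the distortion $d_n(x^n,y^n)=\frac1n\sum_i d(x_i,y_i)$, where $d:\cX^2\to[0,1]$ and $d(x,x)=0$.

\begin{definition}(Achievability)\label{def:ach}
Let $D\ge0$ and $\kappa>0$. A pair $R,R_c\ge0$ is $(D,\kappa)$-achievable if the following holds for every $\epsilon>0$ and all large $n$. For every list of at most $2^{n\kappa}$ tests there is an exact $(M,J)$-code with $M\le2^{n(R+\epsilon)}$, $J\le2^{nR_c}$ and $\E[d_n(X^n,\hat X^n)]\le D+\epsilon$.
\end{definition}

In particular, $R_c=0$ forces the code to be deterministic.

\begin{definition}(RDPF at $P=0$)\label{def:rdpf}
For a Markov source, let $R(D,0)=\lim_{l\to\infty}R_l(D)$, where
\begin{align}
\begin{split}
R_l(D)=\min\ &\tfrac1l I(X^l;Y^l)\\
\textrm{s.t.}\ \ &\E[d_l(X^l,Y^l)]\le D,\quad Y^l\sim p_l .
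\end{split}\label{eq:Rl}
\end{align}
\end{definition}

The existence of the limit is shown in Appendix~\ref{app:region}. For a memoryless source $R_l=R_1$, which is the single-letter RDPF of \cite{blau,serra} at $P=0$.

\section{Main Results}

We begin with the one-shot result, from which the coding theorems are derived.

\begin{theorem}(Exact derandomization)\label{th:oneshot}
There is an absolute constant $C$ with the following property. Let $G$ be a randomized code of size $M$, let $K\ge1$ tests be given, and let $J\ge1$ and $\eta\in(0,1]$. Suppose that either
\begin{enumerate}
\item[(a)] $\cY=\cS$ is finite, and $X$ and $G(X)$ are uniform on it; or
\item[(b)] the law of $X$ is atomless.
\end{enumerate}
Then there is an $(M',J)$-code whose output $\hat X$ agrees with $G(X)$ on all the tests, and
\begin{align}
M'&\le\frac{C}{\eta^{3}}\Big(M+\frac{K\log(K+1)}{J}\Big),\label{eq:size}\\
\E[d(X,\hat X)]&\le\E[d(X,G(X))]+\eta.\nonumber
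\end{align}
For an arbitrary source on a finite set, the same holds if the encoder may randomize its message at no more than $K$ pairs (input, seed).
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:oneshot}.\end{IEEEproof}

In case (b) the output law of $G$ is unrestricted. By Remark~\ref{rem:f}, the theorem then preserves $\Phi_f$ at every level $P$ and for all $f$ at once. Discrete sources are harder, because a quantizer cannot split a source sequence between two codewords. The next theorem overcomes this for Markov sources with arbitrary real transition probabilities.

\begin{theorem}(Finite blocklength)\label{th:block}
For every Markov source there is a constant $c_0$ with the following property. Let $n\ge2$, and suppose that a randomized code of size $M$ has output law $p_n$ and expected distortion $\Delta$. Then, for any $K\ge1$ tests and any $J\ge1$, there is an exact $(M',J)$-code with
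\begin{align*}
\log M'&\le\max\{\log M,\ \log(K/J)\}+c_0\log n,\\
\E[d_n(X^n,\hat X^n)]&\le\Delta+c_0\sqrt{(\log n)/n}.
\end{align*}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:block}.\end{IEEEproof}

The cost of compression and the cost of the tests thus combine through a maximum and not through a sum. The same codewords do both jobs. This leads to our main coding theorem.

\begin{theorem}(Rate region)\label{th:region}
For a Markov source, $D\ge0$ and $\kappa>0$, a pair $(R,R_c)$ is $(D,\kappa)$-achievable if and only if
\begin{align}
R\ge R(D,0)\quad\text{and}\quad R+R_c\ge\min\{\kappa,H_0\}.\label{eq:region}
\end{align}
In particular, the least rate of deterministic codes is $\max\{R(D,0),\min\{\kappa,H_0\}\}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:region}.\end{IEEEproof}

No randomness is needed as long as $\kappa\le R(D,0)$. The per-letter constraint consists of only $n|\cX|$ tests, so for finite alphabets the exclusion of $P=0$ in \cite{serra} is unnecessary. Past the threshold, each further bit of message or seed doubles the number of tests that can be met, up to subexponential factors. At $\kappa=H_0$ the whole block law is reproduced.

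The counting limit is also the true limit for natural tests.

\begin{corollary}(Windows and subsets)\label{cor:windows}
Let $0<\delta\le1$ and $k=\lfloor\delta n\rfloor$. Consider deterministic codes of asymptotic distortion at most $D$.
\begin{enumerate}
\item[(i)] For a Markov source, the least rate at which every $k$ consecutive output letters have exactly the law $p_k$ is $\max\{R(D,0),\delta H_0\}$.
\item[(ii)] For a binary memoryless source and $\delta\le1/2$, the rate $\max\{R(D,0),h(\delta)\}$ suffices to give the law $p_k$ to every set of $k$ output letters.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:region}.\end{IEEEproof}

One might expect exact codes to come from a small repair of approximate ones. We end this section by showing that no such repair exists in general, even with private randomness. The underlying distinction between exact and almost $k$-wise independence is familiar from \cite{agm}.

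\begin{theorem}(Discontinuity at $P=0$)\label{th:gap}
Consider i.i.d.\ fair bits under Hamming distortion. Let $0<\delta\le1/2$, $\delta<R<1$ and $k=\lfloor\delta n\rfloor$, and define $D_R\in(0,1/2)$ by $1-h(D_R)=R$. For codes with at most $2^{nR}$ messages and no common randomness, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] There are deterministic codes with distortion at most $D_R+o(1)$ such that $\max_{|I|=k}D_f(p_{X_I}\|p_{\hat X_I})\to0$ for every $f$.
\item[(ii)] If $p_{\hat X_I}=p_{X_I}$ for all $|I|=k$, then, even with unlimited private randomness, the distortion is at least
\begin{align*}
\tfrac12-\gamma\big(\tfrac12-D_R\big)-o(1),\qquad\gamma=2^{R/\delta}\sqrt{\delta/e}.
\end{align*}
This stays above $D_R$ whenever $R<\frac\delta2\log\frac e\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

\begin{remark}(On Theorem~\ref{th:gap})
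The range $\delta<R<\frac\delta2\log\frac e\delta$ is nonempty for every $\delta\le1/2$. By Corollary~\ref{cor:windows}(ii), the penalty disappears for $R>h(\delta)$, and $h(\delta)\le\delta\log\frac e\delta$. For this particular family, the threshold is therefore located within a factor of two. We do not determine its value, nor the analogue of \eqref{eq:region} with unlimited private randomness.
\end{remark}

\section{Analysis of Algorithm~\ref{alg:main}}

In this section, we describe the construction behind Theorem~\ref{th:oneshot}, state its guarantee, and establish its limits.

Take a uniform source on $N$ points, and start from the codebook in which every point has weight one. The construction repeatedly discards about half of the codewords and doubles the weight of about half. Each round leaves the total weight of every test unchanged and barely changes how the codebook covers the source. The few points that are neither doubled nor discarded go to a pool, which is compressed at the end. Since all weights remain integers, they can be realized as the cell sizes of a quantizer. We use the function
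\begin{align*}
\lambda(a)=(K+2)\ln(a+1),
\end{align*}
which is increasing, while $\lambda(a)/a$ is decreasing.

\begin{algorithm}
\caption{Construction for Theorem~\ref{th:oneshot}}\label{alg:main}
\begin{algorithmic}[1]
\Require the data of Theorem~\ref{th:core}, with $N>4m$.
\State choose $w=2^t$ with $m\le N/w<2m$
\State $S_0\gets\cY\times[J]$
\For{$i=0,\dots,t-1$}
\State split $S_i$ into $S_i^+,S_i^-,Z_i$ by Lemma~\ref{lem:halve}
\State $S_{i+1}\gets S_i^+$; put $Z_i$ in the pool with weights $2^i$
\EndFor
\State move points of $S_t$ to the pool, with weights $w$, until no seed has more than $\lfloor N/w\rfloor$ points
\State move $\lfloor2\epsilon^2Jm\rfloor$ further points (all, if fewer remain)
\State compress the pool by Lemma~\ref{lem:pool}
\State share it among the seeds by Lemma~\ref{lem:alias}, obtaining integer weights $u_c$ of total $N$ for each seed $c$
\Ensure for each $c\in[J]$, a map $F_c$ of least distortion subject to $|F_c^{-1}(y)|=u_c(y)$ for all $y$.
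\end{algorithmic}
\end{algorithm}

The three lemmas below adapt \cite{beck,spencer}, \cite{es} and \cite{walker}, respectively. They are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}(Exact halving)\label{lem:halve}
Let $S$ be a finite set, let $A_1,\dots,A_K\subseteq S$, and let $v_z$, $z\in S$, be Euclidean vectors. Write $v(T)=\sum_{z\in T}v_z$. There is a partition of $S$ into $S^+,S^-,Z$ such that $|S^+|=|S^-|$, $|S^+\cap A_k|=|S^-\cap A_k|$ for all $k$, and
\begin{align*}
\|v(S^+)-v(S^-)\|_2^2\le2\sum_{z\in S}\|v_z\|_2^2,\qquad|Z|^2\le2|S|\lambda(|S|).
\end{align*}
\end{lemma}

\begin{lemma}(Pool compression)\label{lem:pool}
Let $u$ be a nonnegative integer weight vector on a finite set with subsets $A_1,\dots,A_K$. There is a nonnegative integer vector with the same total and the same weight on each $A_k$, whose support size $s$ satisfies $s\ln2\le\lambda(s)$.
\end{lemma}

\begin{lemma}(Packing)\label{lem:alias}
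Let $B,w\ge1$ be integers. Suppose that at most $B$ items have nonnegative integer weights of total $Bw$. They can be cut into integer pieces that fill $B$ bins of capacity $w$, with pieces of at most two items in each bin.
\end{lemma}

Together they give the following guarantee.

\begin{theorem}(Rounding a channel)\label{th:core}
Let $|\cS|=|\cY|=N$, and let $W$ be a doubly stochastic $\cS\times\cY$ matrix with $\sum_{x,y}W(x,y)^2\le M$. Let $A_1,\dots,A_K\subseteq\cY$, $J\ge1$ and $\epsilon\in(0,1/2]$, and let $m$ be an integer with
\begin{align}
m\ge M\epsilon^{-3},\qquad\lambda(Jm)\le\epsilon^2Jm.\label{eq:m}
\end{align}
There are maps $F_1,\dots,F_J:\cS\to\cY$, each with at most $4m$ values, such that $\sum_c|F_c^{-1}(A_k)|=J|A_k|$ for all $k$, and
\begin{align*}
\frac1{NJ}\sum_{x,c}d(x,F_c(x))\le\frac1N\sum_{x,y}W(x,y)d(x,y)+43\epsilon.
\end{align*}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:core}.\end{IEEEproof}

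The construction has three apparent weaknesses. It loses a factor $\log K$ against the counting limit, it needs many sequences of equal probability, and it relies on the pigeonhole principle. The next theorem shows that each reflects a real obstruction.

\begin{theorem}(Limits of derandomization)\label{th:limits}
\begin{enumerate}
\item[(i)] For the uniform source on $N\ge4$ points, there are $K=\lceil8N/\log N\rceil$ tests for which every exact deterministic code has size greater than $N/2$. Consequently, for $J=1$ and fixed $\eta<1$, the order of \eqref{eq:size} is optimal in case (a).
\item[(ii)] Let $\theta\in(0,1)$ be irrational, and let $X^n\in\{\pm1\}^n$ have the law $2^{-n}(1+\theta\sum_i2^{-i}x_i)$. Every $(M,J)$-code that is exact on the tests $\{x_i=1\}$ and $\{x_i=x_j\}$ has $M\ge2^n$.
\item[(iii)] Suppose that a polynomial-time algorithm, given $K\le N^{2/3}$ tests on $N$ points with $N$ large, returns an exact deterministic code of size less than $N$ for the uniform source. Then the shortest independent vectors problem can be approximated within a polynomial factor, on every lattice, in randomized polynomial time.
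\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:limits}.\end{IEEEproof}

The source in (ii) can be arbitrarily close to fair coin flips. It shows that the randomization allowed in the last sentence of Theorem~\ref{th:oneshot} cannot be removed altogether.

\section{Numerical Results}

In this section, we evaluate the preceding formulas for two binary sources under Hamming distortion.

\begin{example}
Let the source be i.i.d.\ $Ber(0.15)$, so that $H_0=1$. At the distortions below, the optimal joint law in \eqref{eq:Rl} for $l=1$ has masses $0.85-\frac D2$, $\frac D2$, $\frac D2$ and $0.15-\frac D2$ \cite{chen}. The table lists fractions $\delta$, rounded down, for which Corollary~\ref{cor:windows} gives exact deterministic codes at the rate $R(D,0)$. The window fractions are optimal up to the rounding.
\begin{center}\upshape
\begin{tabular}{cccc}
\toprule
$D$ & $R(D,0)$ & all windows & all subsets\\
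\midrule
$0.05$ & $0.3496$ & $0.349$ & $0.065$\\
$0.10$ & $0.1978$ & $0.197$ & $0.030$\\
$0.15$ & $0.0939$ & $0.093$ & $0.012$\\
\bottomrule
\end{tabular}
\end{center}
Thus, at $D=0.05$, any fixed window covering a third of the block has exactly the law of the source.
\end{example}

\begin{example}
For fair bits, $\delta=0.1$ and $R=0.15$, Theorem~\ref{th:gap} gives asymptotic distortion $D_R\approx0.276$ with vanishing divergence on all sets of $\lfloor n/10\rfloor$ letters. With zero divergence and no common randomness, it is at least $0.378$. For $R>0.469$, deterministic codes have zero divergence with no penalty.
\end{example}

\appendices

\section{Proofs of Lemmas~\ref{lem:halve}--\ref{lem:alias}}\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:halve}]
The empty set is trivial, so let $s=|S|\ge1$ and let $\sigma$ be uniform on $\{\pm1\}^S$. By Markov's inequality, with probability at least $1/2$,
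\begin{align}
\Big\|\sum_z\sigma_zv_z\Big\|_2^2\le2\sum_z\|v_z\|_2^2.\label{eq:signs}
\end{align}
The numbers of plus signs in $S,A_1,\dots,A_K$ form a vector with at most $(s+1)^{K+1}$ possible values. Hence there is a set $\cE$ of sign vectors that satisfy \eqref{eq:signs} and share these numbers, with $\PP(\cE)\ge\frac12(s+1)^{-K-1}\ge e^{-\lambda(s)}$.

Let $g(\sigma)$ be the Hamming distance from $\sigma$ to $\cE$. The bounded differences inequality \cite{mcdiarmid} gives $\PP(g=0)\le\exp(-2(\E g)^2/s)$, so $\E g\le\sqrt{s\lambda(s)/2}$. The same holds for $-\cE$. By the triangle inequality, $\cE$ and $-\cE$ are at distance at most $\sqrt{2s\lambda(s)}$. Thus some $\sigma,\sigma'\in\cE$ coincide in at most that many positions.

Let $S^+,S^-,Z$ be the sets where $(\sigma-\sigma')/2$ equals $1,-1,0$. The equalities hold because $\sigma$ and $\sigma'$ have the same counts. The norm bound follows from \eqref{eq:signs} and the triangle inequality.
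\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pool}]
Among the nonnegative integer vectors with the required sums, choose one of least support size $s$. Suppose that $2^s>(s+1)^{K+1}$. Then two different subsets of the support have equal cardinalities and meet each $A_k$ equally often. Removing their common part leaves disjoint nonempty sets $T^+,T^-$ with the same property. Subtract the least weight on $T^-$ from every point of $T^-$, and add it to every point of $T^+$. All sums are preserved and the support shrinks, a contradiction. Hence $s\ln2\le(K+1)\ln(s+1)\le\lambda(s)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:alias}]
Add items of weight zero until there are exactly $B$. The case $B=1$ is clear. Otherwise the lightest item weighs at most $w$, and another item weighs at least $w$. Put the former in a bin and fill the bin from the latter. There remain $B-1$ items of total weight $(B-1)w$, and induction applies.
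\end{IEEEproof}

\section{Proof of Theorem~\ref{th:core}}\label{app:core}

Write $\Delta=\frac1N\sum_{x,y}W(x,y)d(x,y)$. If $N\le4m$, Birkhoff's theorem gives a bijection of average distortion at most $\Delta$, which we use for every seed. Otherwise choose $w=2^t$ with $m\le N/w<2m$. A doubly stochastic matrix has $\sum W^2\ge1$, so $M\ge1$ and $m\ge\epsilon^{-3}\ge8$.

\emph{Step 1: Truncation.} Let $V$ be obtained from $W$ by setting to zero all entries larger than $M/(\epsilon N)$. Then
\begin{align}
\sum_{x,y}(W-V)(x,y)\le\frac{\epsilon N}{M}\sum_{x,y}W(x,y)^2\le\epsilon N.\label{eq:trunc}
\end{align}
To $z=(y,c)\in\cY\times[J]$ we attach a vector $v_z$ indexed by $\cS\times[J]\times\{0,1\}$. It vanishes at seeds other than $c$, and
\begin{align*}
v_z(x,c,0)&=V(x,y)\,d(x,y),\\
v_z(x,c,1)&=V(x,y)\,(1-d(x,y)).
\end{align*}
Since the columns of $V$ sum to at most one, $\|v_z\|_1\le1$ and $\|v_z\|_2^2\le M/(\epsilon N)$.

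\emph{Step 2: Halving.} Start from $S_0=\cY\times[J]$. For $i<t$, apply Lemma~\ref{lem:halve} to $S_i$ and its intersections with the sets $A_k\times[J]$. This gives $S_i^+,S_i^-,Z_i$, and we set $S_{i+1}=S_i^+$. Then $|S_i|\le m_i:=NJ2^{-i}$. If $A$ is $S_0$ or one of the sets $A_k\times[J]$, then $|S_i\cap A|=2|S_{i+1}\cap A|+|Z_i\cap A|$. Therefore
\begin{align}
|A|=w|S_t\cap A|+\sum_{i<t}2^i|Z_i\cap A|.\label{eq:conserve}
\end{align}
Next, the vector $e_i=2^{i+1}v(S_{i+1})-2^iv(S_i)$ equals $2^i\big(v(S_i^+)-v(S_i^-)-v(Z_i)\big)$. Lemma~\ref{lem:halve} and the Cauchy--Schwarz inequality in dimension $2NJ$ give
\begin{align*}
\frac{\|e_i\|_1}{NJ}\le2\sqrt{\frac{JM}{\epsilon m_i}}+\sqrt{\frac{2\lambda(m_i)}{m_i}}.
\end{align*}
Put $j=t-i\ge1$, so that $m_i\ge2^jJm$. For $b\ge8$ we have $\lambda(2^jb)\le(1+j/3)\lambda(b)\le2^{j/2}\lambda(b)$. By \eqref{eq:m} and the monotonicity of $\lambda(b)/b$, the last display is at most $\epsilon(2\cdot2^{-j/2}+\sqrt2\cdot2^{-j/4})$. Summing over $j\ge1$ yields
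\begin{align}
\|wv(S_t)-v(S_0)\|_1\le13\epsilon NJ.\label{eq:l1}
\end{align}
For $S\subseteq S_0$, define $r_S(x,c)=w\sum_{y:(y,c)\in S}V(x,y)$. From \eqref{eq:trunc} and \eqref{eq:l1} we obtain
\begin{align}
\sum_{x,c}\big(1-r_{S_t}(x,c)\big)^+&\le14\epsilon NJ,\label{eq:cover}\\
w\sum_{(y,c)\in S_t}\sum_xV(x,y)d(x,y)&\le(\Delta+13\epsilon)NJ.\label{eq:loss}
\end{align}

\emph{Step 3: Making room.} Let $n_c$ be the number of points of $S_t$ with seed $c$. Since $\sum_xr_{S_t}(x,c)\le wn_c$, \eqref{eq:cover} gives $\sum_c(N-wn_c)^+\le14\epsilon NJ$. As $\sum_cwn_c\le NJ$, also $\sum_c(wn_c-N)^+\le14\epsilon NJ$.

Put $a=\lfloor N/w\rfloor$, so that $m\le a<2m$. By deleting at most $14\epsilon NJ/w+J$ points, we leave at most $a$ points with each seed. Delete $s_0=\lfloor2\epsilon^2Jm\rfloor$ further points, or all points if fewer remain, and call the resulting set $S$. Since $1\le s_0\le Jm$, in both cases
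\begin{align*}
B:=Ja-|S|\ge s_0\ge1.
\end{align*}
Because $w\le N/m$,
\begin{align*}
w|S_t\setminus S|\le(14\epsilon+1/m+2\epsilon^2)NJ\le16\epsilon NJ.
\end{align*}
Together with \eqref{eq:cover}, this gives
\begin{align}
\sum_{x,c}\big(1-r_S(x,c)\big)^+\le30\epsilon NJ.\label{eq:cover2}
\end{align}

\emph{Step 4: The pool.} Give weight $2^i$ to each point of $Z_i$ and weight $w$ to each point of $S_t\setminus S$, and forget the seeds. By \eqref{eq:conserve}, the resulting integer vector $u$ on $\cY$ satisfies
\begin{align}
\begin{split}
u(\cY)&=NJ-w|S|=Bw+J(N-aw),\\
u(A_k)&=J|A_k|-w|S\cap(A_k\times[J])|.
\end{split}\label{eq:pool}
\end{align}
By Lemma~\ref{lem:pool}, we may keep \eqref{eq:pool} and assume that the support size $s$ of $u$ satisfies $s\ln2\le\lambda(s)$. If $s\ge Jm$, then $\ln2\le\lambda(s)/s\le\epsilon^2$, which is false. Hence $s\le\lambda(Jm)/\ln2\le2\epsilon^2Jm$, and so $s\le s_0\le B$.

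A seed with $n'_c$ points in $S$ receives $a-n'_c$ bins of capacity $w$ and one small bin of capacity $N-aw<w$. We fill the small bins first, each from the currently heaviest point of the pool. This is possible because weight at least $Bw$ remains on at most $B$ points. The remaining weight is exactly $Bw$, and Lemma~\ref{lem:alias} packs it into the other $B$ bins.

Let $u_c(y)$ be the weight of $y$ in the bins of seed $c$, plus $w$ if $(y,c)\in S$. Then $u_c$ is an integer vector of total $N$, with support size at most $2a+1\le4m$. By \eqref{eq:pool}, $\sum_cu_c(A_k)=J|A_k|$ for every $k$.

\emph{Step 5: The encoder.} For each seed $c$, put
\begin{align*}
\Gamma_c(x,y)=\frac{wV(x,y)\,\mathbf{1}\{(y,c)\in S\}}{\max\{1,r_S(x,c)\}}.
\end{align*}
Its row sums are $\min\{1,r_S(x,c)\}$ and its column sums are at most $u_c(y)$. The row and column deficits have equal totals. We can therefore add a nonnegative matrix so that the row sums become $1$ and the column sums become $u_c(y)$. By \eqref{eq:cover2}, the mass added over all seeds is at most $30\epsilon NJ$. By \eqref{eq:loss} and $d\le1$, the completed matrices have total distortion at most $(\Delta+43\epsilon)NJ$.

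A transportation polytope with integer margins has integer vertices. For each $c$, a vertex of least distortion is thus the matrix of a map $F_c$ with $|F_c^{-1}(y)|=u_c(y)$. These maps have all the required properties. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:oneshot}}\label{app:oneshot}

\emph{Reduction to finite spaces.} For fixed $\omega$, collect the distortion and the $K$ test probabilities of $G_\omega$ in a vector of $\mathbb{R}^{K+1}$. The mean of a bounded random vector is a finite convex combination of its values. Outside case (a), we may therefore assume that $\omega$ takes finitely many values, so that only finitely many codewords occur. In case (b), we also replace $X$ by its cell in the finite partition generated by the encoders, and $d(\cdot,y)$ by its conditional mean on each cell.

In every case we obtain a joint law $\pi(x,y)$ of $(X,G(X))$ on finite sets. After discarding null points, its marginals $p,q$ are positive. Moreover,
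\begin{align}
\begin{split}
\sum_{x,y}\frac{\pi(x,y)^2}{p(x)q(y)}&\le\sum_y\max_x\PP(G(x)=y)\\
&\le\sum_y\PP(y\text{ is a value of }G)\le M.
\end{split}\label{eq:chi}
\end{align}
Put $\epsilon=\eta/43$. There is an absolute constant $C_1$ such that $\lambda(b)\le\epsilon^2b$ for all $b\ge C_1\epsilon^{-3}K\log(K+1)$. Hence \eqref{eq:m}, with $2M$ in place of $M$, holds for an integer $m$ such that $M'=4m$ satisfies \eqref{eq:size}.

\emph{Case (a).} The matrix $W=N\pi$, with $N=|\cS|$, is doubly stochastic, and \eqref{eq:chi} reads $\sum W^2\le M$. Theorem~\ref{th:core} gives the result.

\emph{The other cases.} Choose laws $\pi_N\to\pi$ whose entries are multiples of $1/N$, with marginals $p^{(N)},q^{(N)}$. Replace each $x$ by $Np^{(N)}(x)$ copies and each $y$ by $Nq^{(N)}(y)$ copies. Copies inherit distortions and test memberships. Between a copy of $x$ and a copy of $y$, put the entry
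\begin{align*}
\frac{\pi_N(x,y)}{Np^{(N)}(x)q^{(N)}(y)}.
\end{align*}
This matrix is doubly stochastic and has average distortion $\sum\pi_Nd$. Its sum of squares is the left side of \eqref{eq:chi} evaluated at $\pi_N$, which is at most $2M$ for large $N$.

Apply Theorem~\ref{th:core}, whose bound does not depend on $N$. Let $Q_{N,c}(y|x)$ be the fraction of the copies of $x$ that $F_c$ sends to copies of $y$. Along a subsequence, the output set of each $Q_{N,c}$ is constant and $Q_{N,c}\to Q_c$. Each $Q_c$ uses at most $M'$ outputs. With a uniform seed and input law $p$, these kernels give each test the probability $q(A_k)$, and their distortion is at most $\sum\pi d+\eta$.

In case (b), we use Lyapunov's theorem \cite{dww}. It partitions a set of an atomless space into pieces that carry prescribed fractions of finitely many integrals. For each $c$, we split each cell $x$ in the fractions $Q_c(y|x)$, for the constant function and all the functions $d(\cdot,y')$. Sending the piece indexed by $y$ to $y$ gives a quantizer with the same output law and distortion as $Q_c$.

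For a finite source, fix the output sets and minimize the distortion over kernels that satisfy the $K$ test equations. This linear program has one normalization for each pair $(x,c)$ and $K$ further equations. At an optimal vertex the number of nonzero variables is at most the number of equations. Hence at most $K$ pairs $(x,c)$ use more than one output. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:block}}\label{app:block}

For laws $q,q'$ on $\cX^n$, let $\rho(q,q')$ be the least expected fraction of differing letters over all their couplings. We need two standard estimates of the type introduced in \cite{marton}.

\begin{lemma}\label{lem:markov}
For every Markov source there is $\tau<\infty$ such that
\begin{enumerate}
\item[(i)] $\rho(q,p_n)\le\tau\sqrt{2\ln(1/\beta)/n}$ whenever $q\le p_n/\beta$;
\item[(ii)] $\rho(p_{bl},p_l^{\otimes b})\le\tau/l$ for all $b,l\ge1$.
\end{enumerate}
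\end{lemma}
\begin{IEEEproof}
Run two copies of the chain independently until they meet, and together afterwards. Let $\tau$ be the largest expected number of disagreements over all pairs of initial states. It is finite by irreducibility and aperiodicity.

Let $g$ be $1$-Lipschitz for the Hamming distance, with $\E_{p_n}[g]=0$. The coupling bounds the increments of its Doob martingale by $\tau$. The Jensen and Azuma--Hoeffding inequalities give, for $s>0$,
\begin{align*}
s\,\E_q[g]\le\ln\E_q[e^{sg}]\le\ln(1/\beta)+ns^2\tau^2/2.
\end{align*}
Optimizing over $s$ and using Kantorovich--Rubinstein duality proves (i). For (ii), restart the second copy from the stationary law at the beginning of each block, and use the same coupling.
\end{IEEEproof}

If $K>|\cX|^n$, we replace the tests by all singletons. Thus we may assume $\log(K+1)=O(n)$. Partition $\supp p_n$ into classes of equal probability. A probability is determined by the first letter and the transition counts, so there are $L\le|\cX|n^{|\cX|^2}$ classes.

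Let $G$ be the given code and let $T$ be a class. Let $q_T$ be the law of $G(X^n)$ given $X^n\in T$, and let $u_T$ be the uniform law on $T$. Both are at most $p_n/p_n(T)$, because $G(X^n)\sim p_n$. By Lemma~\ref{lem:markov}(i) and the triangle inequality,
\begin{align}
\rho(q_T,u_T)\le2\tau\sqrt{2\ln(1/p_n(T))/n}.\label{eq:class}
\end{align}
Realize an optimal coupling by a random map $\Lambda_T:\cX^n\to T$ independent of $(X^n,G)$. Then $\Lambda_T\circ G$ is a randomized code of size $M$ for the uniform source on $T$, and its output is uniform on $T$. Its distortion exceeds that of $G$ on $T$ by at most \eqref{eq:class}.

Apply Theorem~\ref{th:oneshot}(a) on each class, with the tests $A_k\cap T$ and $\eta=n^{-1/2}$. For each seed, join the resulting maps, and send sequences of probability zero to any codeword already in use. The joint code is exact, since
\begin{align*}
\PP(\hat X^n\in A_k)=\sum_Tp_n(T)\frac{|A_k\cap T|}{|T|}=p_n(A_k).
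\end{align*}
Its size is at most $CLn^{3/2}(M+K\log(K+1)/J)$. By Jensen's inequality, its distortion is at most $\Delta+2\tau\sqrt{2(\ln L)/n}+n^{-1/2}$. Since $\log L=O(\log n)$, the theorem follows. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{th:region} and Corollary~\ref{cor:windows}}\label{app:region}

\emph{Converse.} Take as tests $\min\{\lfloor2^{n\kappa}\rfloor,|\supp p_n|\}$ singletons of positive probability. Each must be a codeword for some seed, so $MJ$ is at least their number. This gives $R+R_c\ge\min\{\kappa,H_0\}$.

Next fix $l$, put $b=\lfloor n/l\rfloor$, and let $X_{(1)},\dots,X_{(b)}$ be the consecutive blocks of length $l$. Take as tests all patterns on these blocks. There are $b|\cX|^l\le2^{n\kappa}$ of them for large $n$, and exactness gives $\hat X_{(i)}\sim p_l$. By the Markov property, each block has mutual information at most $\log|\cX|$ with its past. Since the seed is independent of the source,
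\begin{align*}
\log M&\ge I(X^{bl};\hat X^{bl})\ge\sum_{i=1}^bI(X_{(i)};\hat X_{(i)})-b\log|\cX|\\
&\ge bl\,R_l\big(\tfrac n{bl}(D+\epsilon)\big)-b\log|\cX|.
\end{align*}
The last step uses that $R_l$ is convex and nonincreasing. It is also right-continuous, by compactness. Letting $n\to\infty$, $\epsilon\to0$ and then $l\to\infty$ gives $R\ge\limsup_lR_l(D)$.

\emph{Achievability.} We first build a randomized code with output law $p_n$. Fix $l$ and an optimal joint law $\pi$ in \eqref{eq:Rl}, and consider $b=\lfloor n/l\rfloor$ independent letters of law $p_l$ on the alphabet $\supp p_l$.

For each type within $b^{-1/3}$ of $p_l$, choose a joint type that has it as both marginals and is within $o(1)$ of $\pi$. To obtain one, round $(1-b^{-1/4})b\pi$ down entrywise and complete the margins with nonnegative integers. By type covering \cite{ck}, the type class contains $2^{b(lR_l(D)+o(1))}$ words such that every member of the class has the chosen joint type with one of them. Map each remaining type class to one of its own members. The resulting quantizer $F$ preserves types, has size at most $2^{b(lR_l(D)+o(1))}$, and has distortion at most $D+o(1)$.

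Let $\Pi$ be a uniformly random permutation of the $b$ positions. Since the permuted source is independent of $\Pi$, the code $\Pi^{-1}\circ F\circ\Pi$ has output law $p_l^{\otimes b}$ and the same distortion. Compose it, on both sides, with independent random maps that realize the coupling of Lemma~\ref{lem:markov}(ii). Then extend the output by $n-bl$ steps of the chain. These operations do not increase the size. We obtain a randomized code for $X^n$ with output law $p_n$, rate at most $R_l(D)+o(1)$ and distortion at most $D+2\tau/l+o(1)$.

Now let $R\ge\liminf_lR_l(D)$ and $R+R_c\ge\min\{\kappa,H_0\}$, and put $J=\lfloor2^{nR_c}\rfloor$. If $\kappa>H_0$, replace the tests by the singletons of $\supp p_n$; exactness on these implies exactness on all tests. In either case $\log(K/J)\le nR+o(n)$. Given $\epsilon$, choose $l$ with $R_l(D)<R+\epsilon/2$ and $2\tau/l<\epsilon/2$. Theorem~\ref{th:block} shows that $(R,R_c)$ is achievable. Comparison with the converse shows that $\lim_lR_l(D)$ exists, and Theorem~\ref{th:region} follows.

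\emph{Proof of Corollary~\ref{cor:windows}.} For (i), it suffices to test the patterns of positive probability in each window. There are at most $n|\supp p_k|=2^{n(\delta H_0+o(1))}$ of them, so Theorem~\ref{th:region} applies with any $\kappa>\delta H_0$. Conversely, the first window alone requires $|\supp p_k|$ codewords. Moreover, $\hat X_{(i)}\sim p_l$ for every fixed $l$ and large $n$, so the converse above gives $R\ge R(D,0)$.

For (ii), use the tests $\{x_i=1\text{ for all }i\in I\}$ with $|I|\le k$. There are at most $2^{nh(\delta)}$ of them. By inclusion--exclusion, they determine the law of every set of $k$ letters. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}

We write the alphabet as $\{\pm1\}$.

(i) Draw $M=2^{\lfloor nR\rfloor}$ independent uniform codewords. Since $R>\delta$, the number $M2^{-k}$ grows exponentially. Apply the Chernoff bound and a union bound over the at most $3^n$ patterns. With probability tending to one, every pattern on $k$ positions then has frequency $2^{-k}(1+o(1))$ in the codebook, uniformly.

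Fix $D'\in(D_R,1/2)$, and pass a uniformly chosen codeword through a binary symmetric channel with crossover probability $D'$. Since $R>1-h(D')$, the soft covering lemma \cite{cuff} shows that the output is $o(1)$-close to uniform in total variation, with probability tending to one. Fix a codebook with both properties.

The source can now be coupled with a uniform index at distortion $D'+o(1)$. Because $M$ divides $2^n$, integrality of the transportation polytope gives a deterministic encoder with equal cells and no larger distortion. All likelihood ratios on $k$ positions tend to $1$ uniformly, and $f$ is continuous at $1$. The divergences therefore vanish. Letting $D'$ decrease slowly to $D_R$ proves (i).

(ii) Let $Z\in[M]$ be the message, where $M\le2^{nR}$. Write $\mu_z=\E[X^n|Z=z]=\|\mu_z\|_2\,e_z$, with $e_z$ a unit vector. The function
\begin{align*}
\psi(a)=1-h\Big(\frac{1-a}2\Big)=\frac1{\ln2}\sum_{r\ge1}\frac{a^{2r}}{2r(2r-1)}
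\end{align*}
is convex and increasing in $a^2$. Since $nR\ge I(X^n;Z)\ge\sum_i\E[\psi(\mu_{Z,i})]$, Jensen's inequality gives $\E\|\mu_Z\|_2^2\le n(1-2D_R)^2$.

Let $j$ be the largest even integer not exceeding $k$. By exactness, $\langle e_z,\hat X^n\rangle$ has the same $j$th moment as under independent signs. This is at most the Gaussian moment $(j-1)!!$. By Stirling's formula,
\begin{align*}
\big(\E\max_z\langle e_z,\hat X^n\rangle^2\big)^{1/2}\le\big(M(j-1)!!\big)^{1/j}\le(\gamma+o(1))\sqrt n.
\end{align*}
Without common randomness, $X^n$ and $\hat X^n$ are independent given $Z$. If $\Delta$ is the distortion, the Cauchy--Schwarz inequality yields
\begin{align*}
n(1-2\Delta)=\E\langle\mu_Z,\hat X^n\rangle\le n(1-2D_R)(\gamma+o(1)),
\end{align*}
which is the claim. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:limits}}\label{app:limits}

(i) We follow the coin-weighing argument of Erd\H{o}s and R\'enyi \cite{er}. A quantizer $F$ has cell sizes $u(y)=|F^{-1}(y)|$, and it is exact on $A$ if and only if $u(A)=|A|$. There are fewer than $4^N$ possible vectors $u$. If $F$ has size at most $N/2$, then $u$ vanishes on $s\ge N/2$ points.

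Choose $A$ uniformly at random and condition on its part outside those points. The equation $u(A)=|A|$ then prescribes how many of the $s$ points lie in $A$. Its probability is at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le s^{-1/2}\le N^{-1/4}$. For $K$ independent tests, the expected number of such vectors $u$ that pass them all is less than $4^NN^{-K/4}\le1$. Hence some list of tests excludes them all.

Here $N=\Omega(K\log K)$, whereas a randomized code of size one can have uniform output. Taking $d=0$ shows that the term $K\log(K+1)$ in \eqref{eq:size} is needed. The identity code on $M$ points, with $d(x,y)=\mathbf{1}\{x\ne y\}$, requires $M'\ge(1-\eta)M$. So the term $M$ is needed as well.

(ii) Put $\sigma(x)=\sum_i2^{-i}x_i$, which is injective on $\{\pm1\}^n$. Both $\sigma$ and $\sigma^2$ are linear combinations of a constant and the indicators of the tests. Let $U$ be uniform on $\{\pm1\}^n$, and let $\hat U$ be the output of the code on input $U$. For $g\in\{\sigma,\sigma^2\}$, exactness reads
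\begin{align*}
\E[g(\hat U)-g(U)]+\theta\,\E[\sigma(U)(g(\hat U)-g(U))]=0.
\end{align*}
Both expectations are rational, so both vanish. The first with $g=\sigma^2$ and the second with $g=\sigma$ give $\E[(\sigma(\hat U)-\sigma(U))^2]=0$. Hence the quantizer is the identity for every seed.

(iii) Let $N=r^2$, let $q\in[r^4,2r^4]$ be prime, and let $\mathbf{A}$ be an $r\times N$ matrix with entries in $\{0,\dots,q-1\}$. For each row and each binary digit, take as a test the set of columns in which that digit equals one. There are $O(r\log r)\le N^{2/3}$ tests for large $r$.

An exact quantizer $F$ of size less than $N$ gives the integer vector $z(y)=|F^{-1}(y)|-1$. It is nonzero, and it satisfies $\mathbf{A}z=0$ and $\|z\|_2\le2N$. This solves the short integer solution problem modulo $q$ with norm bound $\beta=2N$, in particular for uniformly random $\mathbf{A}$.

We now use Ajtai's reduction \cite{ajtai} in the form given in \cite{gpv}. For polynomially bounded $N,\beta$ and a prime $q\ge\beta\,\omega(\sqrt{r\log r})$, an efficient solver for random $\mathbf{A}$ yields a randomized polynomial-time approximation of the shortest independent vectors problem within $\beta\,\tilde O(\sqrt r)$, on every lattice of dimension $r$. Our parameters meet these conditions. \hfill$\blacksquare$

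\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part 4, 1959.
\bibitem{blau} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019.
\bibitem{serra} G. Serra, P. A. Stavrou, and M. Kountouris, ``Computation of rate-distortion-perception function under $f$-divergence perception constraints,'' in \emph{Proc. IEEE ISIT}, 2023, arXiv:2305.04604.
\bibitem{overview} J. Chen and A. Khisti, ``An overview of rate-distortion-perception theory,'' arXiv:2609.15580, 2026.
\bibitem{saldi} N. Saldi, T. Linder, and S. Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 9, 2015.
\bibitem{wagner} A. B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' arXiv:2202.04147, 2022.
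\bibitem{private} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.
\bibitem{theis} L. Theis and A. B. Wagner, ``A coding theorem for the rate-distortion-perception function,'' in \emph{Neural Compression Workshop, ICLR}, 2021.
\bibitem{chen} J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, and W. Tong, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 3, no. 4, 2022.
\bibitem{algorithmic} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``The rate-distortion-perception trade-off with algorithmic realism,'' arXiv:2511.15255, 2025.
\bibitem{coordination} Y. Hamdi and D. G\"und\"uz, ``Lossy compression, realism, and coordination,'' arXiv:2608.12222, 2026.
\bibitem{delp} E. J. Delp and O. R. Mitchell, ``Moment-preserving quantization,'' \emph{IEEE Trans. Commun.}, vol. 39, no. 11, 1991.
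\bibitem{koller} D. Koller and N. Megiddo, ``Constructing small sample spaces satisfying given constraints,'' \emph{SIAM J. Discrete Math.}, vol. 7, 1994.
\bibitem{klp} G. Kuperberg, S. Lovett, and R. Peled, ``Probabilistic existence of regular combinatorial structures,'' \emph{Geom. Funct. Anal.}, vol. 27, 2017.
\bibitem{beck} J. Beck, ``Roth's estimate of the discrepancy of integer sequences is nearly sharp,'' \emph{Combinatorica}, vol. 1, 1981.
\bibitem{spencer} J. Spencer, ``Six standard deviations suffice,'' \emph{Trans. Amer. Math. Soc.}, vol. 289, 1985.
\bibitem{mww} J. Matou\v{s}ek, E. Welzl, and L. Wernisch, ``Discrepancy and approximations for bounded VC-dimension,'' \emph{Combinatorica}, vol. 13, 1993.
\bibitem{es} F. Eisenbrand and G. Shmonin, ``Carath\'eodory bounds for integer cones,'' \emph{Oper. Res. Lett.}, vol. 34, 2006.
\bibitem{walker} A. J. Walker, ``An efficient method for generating discrete random variables with general distributions,'' \emph{ACM Trans. Math. Softw.}, vol. 3, 1977.
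\bibitem{marton} K. Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol. 24, 1996.
\bibitem{agm} N. Alon, O. Goldreich, and Y. Mansour, ``Almost $k$-wise independence versus $k$-wise independence,'' \emph{Inf. Process. Lett.}, vol. 88, 2003.
\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{dww} A. Dvoretzky, A. Wald, and J. Wolfowitz, ``Relations among certain ranges of vector measures,'' \emph{Pacific J. Math.}, vol. 1, 1951.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{er} P. Erd\H{o}s and A. R\'enyi, ``On two problems of information theory,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol. 8, 1963.
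\bibitem{ajtai} M. Ajtai, ``Generating hard instances of lattice problems,'' in \emph{Proc. ACM STOC}, 1996.
\bibitem{gpv} C. Gentry, C. Peikert, and V. Vaikuntanathan, ``Trapdoors for hard lattices and new cryptographic constructions,'' in \emph{Proc. ACM STOC}, 2008.
\end{thebibliography}

\end{document}
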